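# How many concepts can a polyadic context have? Nearly matching bounds for high arity

Claude

*Autonomous unpublished manuscript*

**Abstract** A concept of a $d$-adic context is a maximal box contained in a $d$-ary relation. The largest possible number $f_d(s)$ of concepts, when each dimension has $s$ elements, is the worst-case output size of exact $d$-clustering. The general bounds recorded for it are $d^s$ and $(2^s-1)^{d-1}+d-1$. We prove that
$$f_d(s)\ge (2^s-1)^d\,d^{-1/2}\exp\big(-O(s\sqrt{\log d\,\log\log d})\big)$$
uniformly in $d\ge3$ and $s\ge2$. Together with an antichain bound, this gives $f_d(s)=(2^s-1)^d\,d^{-1/2-o(1)}$ for every fixed $s\ge 2$ as $d\to\infty$. It also shows that the growth rate $\lim_{s\to\infty}f_d(s)^{1/s}$ equals $2^d d^{-o(1)}$. The lower bound extends to unequal dimensions and to constraints on individual components, such as minimal support. The construction is probabilistic. The results concern large arity and do not improve the known triadic bounds.

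**Keywords** Formal Concept Analysis · Polyadic concepts · $n$-clustering · Multipartite hypergraphs · Extremal problems

## 1 Introduction and related work

Formal Concept Analysis describes a binary relation by its maximal rectangles (Ganter and Wille 1999). Its triadic and polyadic extensions describe a relation among three or more sets by its maximal boxes (Lehmann and Wille 1995; Voutsadakis 2002). Algorithms such as TRIAS (Jäschke et al. 2006) and Data-Peeler (Cerf et al. 2009) list these boxes, and the length of the list is a main reason for replacing them with approximate clusters. It is therefore basic to ask how long the list can be.

Let $f_d(s)$ be the largest number of concepts of a $d$-adic context with $s$ elements in each dimension. It is classical that $f_2(s)=2^s$. In their comparison of triconcepts with triclusters, Ignatov et al. (2015, Sect. 2.4) took the $3^s$ concepts of the powerset trilattice of Biedermann (1998) as the triadic worst case. They also called for a theory of clustering in arbitrary arity. The powerset trilattice later turned out not to be extremal: Bazin et al. (2018) placed the exponential growth rate of $f_3(s)$ between about $3.359$ and $3.384$. Bazin et al. (2022) posed the problem for general $d$. They found a growth rate of at least $4.82$ for $d=4$ and recorded the general bounds
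$$d^s\le f_d(s)\le(2^s-1)^{d-1}+d-1 .$$

Two neighbouring problems suggest a better lower bound. For $s=2$, the concepts with nonempty components are the prime implicants of a Boolean function. Their maximum number lies between $\Omega(3^d/d)$ and $O(3^d/\sqrt d)$ (Dunham and Fridshal 1959; Chandra and Markowsky 1978). For hypergraphs of bounded rank, disjoint unions of complete hypergraphs have many minimal transversals (see Cochefert et al. 2015). Both constructions work by prescribing several counts exactly. As we recall in Sect. 2.3, the same idea gives order $(2^s-1)^d d^{-s/2}$ concepts for fixed $s$. Thus it loses a factor $\sqrt d$ for each of the $s$ elements.

The goal of this paper is to show that only one factor $\sqrt d$ has to be lost, while the price of each element can be reduced to $d^{o(1)}$. For all $d\ge3$ and $s\ge2$, Theorem 2 gives
$$\frac{(2^s-1)^d}{\sqrt d}\,e^{-200sL}\ \le\ f_d(s)\ \le\ \frac{(2^s-1)^d}{\sqrt d}\cdot\frac{2s}{2^s-1}+d, \tag{1}$$
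where
$$\gamma=\min\{s,\lceil\ln d\rceil\},\qquad L=\sqrt{\ln d\,\ln\gamma}. \tag{2}$$
For every fixed $s$, this determines both the exponential and the polynomial order of $f_d(s)$ as $d\to\infty$. Since (1) is uniform in $s$, it also determines the growth rate in $s$ up to a factor $d^{o(1)}$.

The proof uses standard closure properties of hitting functions of random sets (Choquet 1954; Matheron 1975), which we reprove. Its nested random choices resemble those of the generalized random energy model (Derrida 1985). Avoiding the cost of fixing many counts is also the theme of the circuits for Majority of Lecomte and Ramakrishnan (2026), although we do not use their construction.

Section 2 gives the definitions and the elementary bounds. Section 3 proves the key lemma on hitting functions. Section 4 builds the random context, and Sect. 5 derives and discusses the main theorems. Section 6 lists open questions.

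## 2 Polyadic concepts and two elementary bounds

### 2.1 Contexts, boxes and concepts

We write $[s]=\{1,\dots,s\}$. For a statement $P$, the symbol $[P]$ is $1$ if $P$ holds and $0$ otherwise.

**Definition 1** A *$d$-adic context* is a tuple $\mathbb K=(X_1,\dots,X_d,Y)$ of finite sets with $Y\subseteq X_1\times\dots\times X_d$. A *box* is a tuple $A=(A_1,\dots,A_d)$ with $A_i\subseteq X_i$. It is *proper* if all $A_i$ are nonempty, and *full* if $A_1\times\dots\times A_d\subseteq Y$. A *concept* is a full box that is maximal under componentwise inclusion.

We identify a proper box with the product of its components. Let $f(s_1,\dots,s_d)$ be the largest number of concepts when $X_i=[s_i]$, so that $f_d(s)=f(s,\dots,s)$. The number of proper boxes is
$$N=\prod_{i=1}^d(2^{s_i}-1).$$

### 2.2 An antichain bound

The following combines Sperner's theorem with the fact that one component of a concept is determined by the others.

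**Proposition 1** *Let $d\ge2$, let all $s_i\ge2$, and put $s=\max_i s_i$. Then*
$$f(s_1,\dots,s_d)\le\frac N{\sqrt d}\cdot\frac{2s}{2^s-1}+d .$$

*Proof* If a concept has an empty component, then all its other components are whole dimensions. Hence at most $d$ concepts are not proper.

Assume that $s_d=s$. In every concept,
$$A_d=\{x: A_1\times\dots\times A_{d-1}\times\{x\}\subseteq Y\}.$$
Suppose that concepts $A,A'$ satisfy $|A_d|=|A'_d|$ and $A_i\subseteq A_i'$ for all $i<d$. Then $A'_d\subseteq A_d$, so $A'_d=A_d$, and maximality gives $A=A'$. Thus the proper concepts with a given value of $|A_d|$ project injectively onto an antichain in the poset $\mathcal P$ of proper boxes of the first $d-1$ dimensions.

In dimension $i$, pair every nonempty $T\subseteq[s_i]\setminus\{1\}$ with $T\cup\{1\}$. Only $\{1\}$ remains unpaired. Products of these classes partition $\mathcal P$ into Boolean lattices. By Sperner's theorem (Sperner 1928), an antichain occupies at most a fraction $2^{-D}\binom D{\lfloor D/2\rfloor}\le(D+1)^{-1/2}$ of a Boolean lattice of dimension $D$.

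For a uniformly random element of $\mathcal P$, the dimension $D$ of its lattice stochastically dominates a binomial variable with parameters $d-1$ and $2/3$. Hence $\mathbb E(D+1)^{-1}\le3/(2d)$. By the Cauchy–Schwarz inequality, every antichain has at most $|\mathcal P|\sqrt{3/(2d)}$ elements. Finally, $|\mathcal P|=N/(2^s-1)$ and $|A_d|$ has $s$ possible values. □

### 2.3 Counting contexts

For a proper box $A$ in $[s]^d$ and an element $a\in[s]$, put
$$w_a(A)=|\{i: a\notin A_i\}|.$$
Fix an integer $t$. For every $a$, delete from $[s]^d$ all tuples with fewer than $t$ coordinates different from $a$. A proper box is full in the resulting context exactly when $w_a(A)\ge t$ for all $a$. It is a concept when all $s$ inequalities are equalities.

For fixed $s$ and the best $t$, the local limit theorem shows that there are of order $(2^s-1)^d d^{-s/2}$ such boxes. Alternatively, we can omit the deletions for $a=s$ and put $s$ into every component. This gives
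$$f_d(s)\ge\binom d{\lfloor d/2\rfloor}^{s-1}. \tag{3}$$
These bounds serve only for comparison.

Our construction prescribes each $w_a$ only modulo a number $\Delta=d^{o(1)}$. Many thresholds $t$ must then be used at once, and the threshold for $a$ must depend on the other elements of the box. The difficulty is that a tuple displays only one element from each component. A dimension used to display another element cannot also be used to count $a$. The next section shows how to obtain both kinds of information from the same set of dimensions, with an error that does not grow with the size of the set.

## 3 Hitting functions

### 3.1 Closure properties

**Definition 2** Let $\mathcal Q$ be a family of nonempty subsets of a finite set $X$. A *hitting function* on $\mathcal Q$ is a function of the form
$$H(Q)=\sum_{Z\subseteq X}\mu(Z)\,[Z\cap Q\ne\emptyset],\qquad \mu(Z)\ge0 .$$
For $K\ge1$, a nonnegative function $F$ on $\mathcal Q$ is *$K$-realizable* if some hitting function $H$ satisfies $F/K\le H\le F$.

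**Lemma 1**

1. *Nonnegative linear combinations and convergent integrals of $K$-realizable functions are $K$-realizable.*
2. *If $F$ is $K$-realizable on $\mathcal Q$ and $F'$ is $K'$-realizable on $\mathcal Q'$, then $Q\times Q'\mapsto F(Q)F'(Q')$ is $KK'$-realizable.*
3. *If $F$ is $K$-realizable, then $\min\{1,F\}$ is $2K$-realizable.*

*Proof* The hitting functions form a finitely generated cone, which is therefore closed. The $K$-realizable functions form a convex cone. This cone is also closed, since the hitting functions witnessing a convergent sequence are bounded and have a convergent subsequence. This proves the first statement.

For the second, give $Z\times Z'$ the weight $\mu(Z)\mu'(Z')$.

For the third, let $H$ witness that $F$ is $K$-realizable, with weights $\mu$. Select each $Z$ independently with probability $1-e^{-\mu(Z)}$, and take the union of the selected sets. This union meets $Q$ with probability $1-e^{-H(Q)}$, so $1-e^{-H}$ is a hitting function. Now use $\frac12\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$ for $x\ge0$. □

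### 3.2 Reading two counts from one subcube

From now on, fix $d\ge3$ and $s\ge2$, and take $\gamma$ from (2). Note that $\gamma\ge2$. Put
$$\alpha=(10\gamma)^{-6},\qquad\kappa=\alpha/120 .$$

For a finite set $R$, a *subcube* of $\{0,1\}^R$ is a product $Q=\prod_{i\in R}Q_i$ of nonempty subsets of $\{0,1\}$. We write
$$m=m(Q)=|\{i:Q_i=\{0\}\}|,\qquad n=n(Q)=|\{i:Q_i=\{1\}\}|.$$

**Lemma 2** *There are numbers $u,v$, depending only on $\gamma$, with*
$$1-\frac\alpha3\le u\le1,\qquad\frac1{16\gamma}\le v\le\frac1{10\gamma}, \tag{4}$$
*that have the following property. For every finite set $R$ and every integer $k$, there is a hitting function $H_{R,k}$ on the subcubes of $\{0,1\}^R$ such that*
$$H_{R,k}(Q)\le\frac3\kappa\,u^mv^n\,e^{-\kappa|m-k|}\quad\text{for all }Q, \tag{5}$$
$$H_{R,k}(Q)\ge\frac1{16}\,u^mv^n\quad\text{whenever }m=k. \tag{6}$$

The constants do not depend on $|R|$, and this is what the construction needs.

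*Proof* *Step 1: one linear form.* Put $\beta=\ln(1/\alpha)>17$ and $G(Q)=\alpha m+\beta n$. On a single coordinate, give the sets $\{1\}$, $\{0\}$ and $\{0,1\}$ the weights
$$1-e^{-\alpha},\qquad1-e^{-\beta},\qquad e^{-\alpha}+e^{-\beta}-1 .$$
The last weight is nonnegative because $e^{-\beta}=\alpha$. The resulting hitting function is $e^{-G}$. By Lemma 1, $e^{-G}$ is a hitting function for every $R$, and $\min\{1,e^{t-G}\}$ is $2$-realizable for every real $t$.

*Step 2: a second linear form.* Split $R$ into $R_1$ and $R_2$. Let $G_1,G_2$ be the values of $G$ on the two factors of $Q$, so that $G_1+G_2=G$. By Lemma 1, for every real $w$ the function
$$J=\int_{\mathbb R}e^{-t/2}\min\{1,e^{t-G_1}\}\min\{1,e^{w-t-G_2}\}\,dt$$
is $4$-realizable. Put $\delta=G-w$ and substitute $t=G_1+y$. Then
$$J=e^{-G_1/2}\int_{\mathbb R}e^{-|y|/2}\min\{1,e^{-\delta-y}\}\,dy .$$
For $\delta\le0$ the last integral lies between $2$ and $4$. For $\delta>0$ it equals $4e^{-\delta/2}-\frac43e^{-\delta}$, which lies between $2e^{-\delta/2}$ and $4e^{-\delta/2}$. Therefore $e^{-G_1/2}\min\{1,e^{(w-G)/2}\}$ is $8$-realizable.

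Average this function over all $2^{|R|}$ splits. Its second factor does not depend on the split. Hence
$$e^{-\alpha'm-\beta'n}\min\{1,e^{(w-G)/2}\}\quad\text{is $8$-realizable}, \tag{7}$$
where
$$\alpha'=-\ln\frac{1+e^{-\alpha/2}}2,\qquad\beta'=-\ln\frac{1+e^{-\beta/2}}2 .$$
Since $\alpha'=\alpha/4-\ln\cosh(\alpha/4)$, we have $\alpha/5\le\alpha'\le\alpha/4$. Also $0\le\beta'\le\ln2$.

*Step 3: a triangle of slopes.* Put $P_1=(\alpha',\beta')$ and $P_2=P_1+(\alpha/2,\beta/2)$. Given integers $k,l$, write $x=(m-k,n-l)$. Take $w=\alpha k+\beta l$ in (7), multiply by $e^{\alpha'k+\beta'l}$, and apply the third part of Lemma 1. This shows that
$$M_{k,l}(Q)=\exp\big(-\max\{0,\langle P_1,x\rangle,\langle P_2,x\rangle\}\big)$$
is $16$-realizable.

Let $P=(P_1+P_2)/3$ be the centroid of the triangle with vertices $0,P_1,P_2$. We claim that this triangle contains the square $P+[-\kappa,\kappa]^2$. Indeed,
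$$\det(P_1,P_2)=\frac{\alpha'\beta-\beta'\alpha}2\ge\frac{\alpha\beta}{20},\qquad\|P_1\|_1\le\|P_2\|_1\le\beta .$$
By Cramer's rule, every point of $[-\kappa,\kappa]^2$ has the form $\theta_1P_1+\theta_2P_2$ with $|\theta_j|\le20\kappa/\alpha=1/6$. The coefficients $1/3+\theta_1$ and $1/3+\theta_2$ are then nonnegative and have sum at most $1$. This proves the claim.

A linear function on a triangle is largest at a vertex, so the claim gives
$$M_{k,l}(Q)\le\exp\big(-\langle P,x\rangle-\kappa|m-k|-\kappa|n-l|\big). \tag{8}$$

*Step 4: summing over the second count.* Define $u,v$ by $P=(-\ln u,-\ln v)$. Then
$$0\le-\ln u=\frac{2\alpha'+\alpha/2}3\le\frac\alpha3,\qquad v=\frac{e^{-2\beta'/3}}{10\gamma},$$
and (4) follows. Choose hitting functions $F_{k,l}$ with $M_{k,l}/16\le F_{k,l}\le M_{k,l}$, and put
$$H_{R,k}=\sum_{l=0}^{|R|}u^kv^lF_{k,l}.$$
By (8), the term with index $l$ is at most $u^mv^ne^{-\kappa|m-k|-\kappa|n-l|}$. Since $\sum_{j\in\mathbb Z}e^{-\kappa|j|}\le3/\kappa$, we obtain (5). If $m=k$, then $M_{k,n}(Q)=1$, and the term $l=n$ gives (6). □

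We fix weights $\mu_{R,k}(Z)$ that represent $H_{R,k}$ as in Definition 2.

## 4 A random context with many concepts

### 4.1 Obstacles

Partition $[s]$ into $\lceil s/\gamma\rceil$ nonempty *groups*, each of size at most $\gamma$. Fix a group $\Gamma$ and an element $a\in\Gamma$.

A *labelling* is a sequence $\mathbf B=(B_1,\dots,B_d)$ of subsets of $\Gamma\setminus\{a\}$. Its *support* is $R=\{i:B_i\ne\emptyset\}$. Outside the support we count $a$ as in Sect. 2.3. On the support we use Lemma 2.

**Definition 3** Let $\mathbf B$ be a labelling with support $R$, let $t$ be an integer, and let $Z\subseteq\{0,1\}^R$. The *obstacle* $E_a(\mathbf B,t,Z)$ is the set of tuples $z\in[s]^d$ such that

1. $z_i\in B_i\cup\{a\}$ for all $i\in R$;
2. the vector $([z_i=a])_{i\in R}$ belongs to $Z$;
3. fewer than $t$ indices $i\notin R$ have $z_i\ne a$.

A proper box $A$ is *compatible* with $\mathbf B$ if $A_i$ meets $B_i\cup\{a\}$ for every $i\in R$. Its *trace* is then the subcube $Q$ of $\{0,1\}^R$ defined by
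$$1\in Q_i\iff a\in A_i,\qquad0\in Q_i\iff A_i\cap B_i\ne\emptyset .$$
Exactly $w_a(A)-m(Q)$ indices outside $R$ have $a\notin A_i$. The coordinates of a tuple in $A$ can be chosen separately, so $A$ meets $E_a(\mathbf B,t,Z)$ if and only if
$$A\text{ is compatible with }\mathbf B,\qquad Q\cap Z\ne\emptyset,\qquad w_a(A)-m(Q)<t. \tag{9}$$

### 4.2 Weights with a common total

We now weight the labellings so that all elements of a group give rise to the same function of the box. Put
$$h=\left\lceil\sqrt{\frac{\ln(2d)}{\ln(10\gamma)}}\right\rceil,\qquad\Delta=(10\gamma)^{h+8},\qquad\lambda=\frac1\Delta .$$
Then $\lambda\le\kappa/2$. With $g=|\Gamma|$, define
$$\eta=1-ue^{-\lambda},\qquad r=\frac{1-v}{1-\eta},\qquad\varepsilon=\frac{1-e^{-\lambda}}{vr^{g-1}-\eta}. \tag{10}$$
By (4), $0<\eta\le\alpha/3+\lambda\le v/10$. Hence $1-v\le r<1$ and $r^{g-1}\ge1-\gamma v\ge9/10$. The denominator of $\varepsilon$ is therefore at least $4v/5\ge1/(20\gamma)$. It follows that
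$$0<\varepsilon\le20\gamma\lambda\le(10\gamma)^{-h},\qquad d\varepsilon^h\le\frac12 . \tag{11}$$

For $B\subseteq\Gamma\setminus\{a\}$, put
$$\omega(\emptyset)=1,\qquad\omega(B)=\varepsilon(1-r)^{|B|}r^{g-1-|B|}\quad(B\ne\emptyset),$$
and let $\omega(\mathbf B)=\prod_i\omega(B_i)$. Finally, define
$$U(j)=e^{-\lambda}\big(1+u\varepsilon(1-r^j)\big),\qquad V_\Gamma(A)=\prod_{i=1}^dU(|A_i\cap\Gamma|). \tag{12}$$
The function $V_\Gamma$ does not depend on $a$.

**Lemma 3** *Let $A$ be a proper box and let $a\in\Gamma$. For a compatible labelling $\mathbf B$ with trace $Q$, put*
$$\pi(\mathbf B)=\frac{e^{-\lambda w_a(A)}\,\omega(\mathbf B)\,u^{m(Q)}v^{n(Q)}}{V_\Gamma(A)},$$
*and put $\pi(\mathbf B)=0$ for all other labellings. Then $\pi$ is a probability distribution. Under $\pi$, each index belongs to the support with probability at most $\varepsilon$.*

*Proof* The numerator of $\pi(\mathbf B)$ equals $\prod_ie^{-\lambda[a\notin A_i]}\,\omega(B_i)\,\chi_i(B_i)$. Here $\chi_i(\emptyset)=1$, and for nonempty $B$ the value $\chi_i(B)$ is as follows.

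| | $A_i\cap B\ne\emptyset$ | $A_i\cap B=\emptyset$ |
|---|---|---|
| $a\in A_i$ | $1$ | $v$ |
| $a\notin A_i$ | $u$ | $0$ |

It suffices to show that the $i$th factor, summed over $B_i$, equals $U(j)$, where $j=|A_i\cap\Gamma|$.

Consider any $l$ elements of $\Gamma\setminus\{a\}$. The sets $B$ containing at least one of them have total weight $\varepsilon(1-r^l)$. The nonempty sets containing none of them have total weight $\varepsilon(r^l-r^{g-1})$.

If $a\notin A_i$, take $l=j$. The sum is then $U(j)$ by definition. If $a\in A_i$, take $l=j-1$. The sum is
$$1+\varepsilon(1-r^{j-1})+v\varepsilon(r^{j-1}-r^{g-1})=1+\varepsilon-\varepsilon vr^{g-1}-\varepsilon(1-v)r^{j-1}.$$
By (10), $\varepsilon vr^{g-1}=1-e^{-\lambda}+\varepsilon\eta$ and $1-v=(1-\eta)r$. So the sum equals $e^{-\lambda}+\varepsilon(1-\eta)(1-r^j)$, which is again $U(j)$.

Thus $\pi$ is a product distribution. In each coordinate, the empty label has $\omega\chi_i=1$, while the values of $\omega\chi_i$ on nonempty labels sum to at most $\varepsilon$. This proves the last statement. □

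### 4.3 The context generating algorithm

**Definition 4** The *signature* of a proper box $A$ consists of the residues $b_a=w_a(A)\bmod\Delta$ for all $a\in[s]$ and the integers $\ell_\Gamma=\lfloor\ln V_\Gamma(A)\rfloor$ for all groups $\Gamma$.

Algorithm 1 builds a random context from a signature alone. All its random variables are independent.

---

**Algorithm 1** Random context for a signature

**Input:** residues $(b_a)$ and integers $(\ell_\Gamma)$
**Output:** a relation $Y\subseteq[s]^d$

1. Set $Y:=[s]^d$ and $\Lambda_\Gamma:=\kappa^2e^{-\ell_\Gamma-1}/27$ for each group $\Gamma$.
2. For each group $\Gamma$ and each $a\in\Gamma$, perform $h$ *rounds*. A round consists of steps 3–5.
3. List all *indices* $(\mathbf B,b,k,Z)$. Here $\mathbf B$ is a labelling with support $R$, $Z\subseteq\{0,1\}^R$, $b,k\in\{0,\dots,d\}$, and $b\equiv b_a\pmod\Delta$.
4. For each index, draw a Poisson variable with mean $\Lambda_\Gamma\,e^{-\lambda b}\,\omega(\mathbf B)\,\mu_{R,k}(Z)$.
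5. Whenever this variable is positive, delete $E_a(\mathbf B,b-k,Z)$ from $Y$.

---

**Proposition 2** *Every proper box with the given signature is a concept of the context produced by Algorithm 1 with probability at least $(10\gamma)^{-19hs}$.*

*Proof* Fix such a box $A$, a group $\Gamma$ and an element $a\in\Gamma$. Write $w=w_a(A)$, $V=V_\Gamma(A)$ and $\Lambda=\Lambda_\Gamma$. Then
$$\frac{\kappa^2}{27e}\le\Lambda V\le\frac{\kappa^2}{27}. \tag{13}$$
Consider one round for $a$. The *mass* of a set of indices is the sum of their Poisson means.

*Bad indices.* Call an index *bad* if its obstacle meets $A$. By (9), this means that $A$ is compatible with $\mathbf B$, that $Z$ meets the trace $Q$, and that $m-k>w-b$.

Fix $\mathbf B$ and $b$, and put $j=w-b$. Summing $\mu_{R,k}(Z)$ over the sets $Z$ that meet $Q$ gives $H_{R,k}(Q)$. By (5),
$$\sum_{k:\,m-k>j}H_{R,k}(Q)\le\frac9{\kappa^2}\,u^mv^n\,e^{-\kappa\max\{j,0\}}.$$
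We have $e^{-\lambda b}=e^{-\lambda w}e^{\lambda j}$, and $j$ is a multiple of $\Delta$ because $A$ has the given signature. Summing over $\mathbf B$ by Lemma 3, we find that the bad indices have mass at most
$$\frac{9\Lambda V}{\kappa^2}\sum_{j\in\Delta\mathbb Z}e^{\lambda j-\kappa\max\{j,0\}}\ \le\ \frac{9\Lambda V}{\kappa^2}\sum_{j\in\Delta\mathbb Z}e^{-|j|/\Delta}\ \le\ \frac{27\Lambda V}{\kappa^2}\ \le\ 1 .$$
Here we used $\kappa\ge2\lambda$ and (13).

*Tight indices.* Call an index *tight* if $A$ is compatible with $\mathbf B$, the set $Z$ meets $Q$, $b=w$, and $k=m$. A tight index is not bad. However, suppose that $i\notin R$ and $a\notin A_i$. Adding $a$ to $A_i$ leaves the trace unchanged and lowers $w_a$ by one. By (9), the enlarged box meets the obstacle of the tight index.

The tight indices with a given compatible labelling $\mathbf B$ have mass $\Lambda e^{-\lambda w}\omega(\mathbf B)H_{R,m}(Q)$. By (5) and (6), this mass lies between $\Lambda V\pi(\mathbf B)/16$ and $3\Lambda V\pi(\mathbf B)/\kappa$. In particular, all tight indices together have mass at most $1$.

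*One round.* Say that the round *succeeds with $\mathbf B$* if all bad variables are zero, the tight variables sum to one, and the positive tight variable has labelling $\mathbf B$. These events are disjoint for different labellings. By the mass estimates and (13), the event for $\mathbf B$ has probability at least
$$e^{-2}\,\frac{\Lambda V}{16}\,\pi(\mathbf B)\ge q\,\pi(\mathbf B),\qquad q=\frac{\kappa^2}{432e^3}\ge2(10\gamma)^{-19}.$$

*All rounds.* Draw $h$ labellings independently from $\pi$. By Lemma 3 and (11), their supports have a common element with probability at most $d\varepsilon^h\le1/2$. Therefore, with probability at least
$$q^h/2\ge(10\gamma)^{-19h},$$
all $h$ rounds for $a$ succeed, and the supports of their labellings have no common element.

These events are independent for different $a$. Suppose that all $s$ of them occur. Then no deleted obstacle meets $A$, so $A$ is full. Now take any $i$ and any $a\notin A_i$. Some round for $a$ has deleted the obstacle of a tight index whose support avoids $i$. Hence adding $a$ to $A_i$ gives a box that is not full. So $A$ is a concept. □

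## 5 The maximum number of concepts

### 5.1 Main results

We first prove the lower bound with arbitrary constraints on the individual components.

**Theorem 1** *Let $d\ge3$ and $s\ge2$, and let $L$ be given by (2). Let $\mathcal F_1,\dots,\mathcal F_d$ be nonempty families of nonempty subsets of $[s]$. Then there is a context on $[s]^d$ in which at least a fraction*
$$d^{-1/2}\,e^{-200sL}$$
*of the boxes in $\mathcal F_1\times\dots\times\mathcal F_d$ are concepts. If, for each $i$, all members of $\mathcal F_i$ have the same size, then the factor $d^{-1/2}$ can be omitted.*

*Proof* We have $\ln(2d)\le1.64\ln d$, $\ln(10\gamma)\le4.33\ln\gamma$ and $\ln\gamma\le L$. Hence
$$h\ln(10\gamma)\le\sqrt{\ln(2d)\ln(10\gamma)}+\ln(10\gamma)\le7L .$$
Since $h+8\le9h$, it follows that
$$\Delta^s(10\gamma)^{19hs}\le(10\gamma)^{28hs}\le e^{196sL}. \tag{14}$$
Also $L\ge\sqrt{\ln3\ln2}>0.87$.

Choose $A$ uniformly from $\mathcal F_1\times\dots\times\mathcal F_d$. By (11) and (12), each $\ln V_\Gamma(A)$ is a sum of $d$ independent terms in $[-\lambda,1-\lambda]$. We claim that some value of the vector $(\ell_\Gamma)$ has probability at least $d^{-1/2}e^{-4sL}$, and at least $e^{-4sL}$ if the sizes are prescribed.

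Suppose first that $\gamma=s$, so that there is one group. The variance of $\ln V_\Gamma(A)$ is at most $d/4$. By Chebyshev's inequality, this variable lies within $\sqrt d$ of its mean with probability at least $3/4$. In that range its integer part takes at most $4\sqrt d$ values. One of them has probability at least $1/(6\sqrt d)\ge d^{-1/2}e^{-4sL}$. If the sizes $|A_i|$ are prescribed, then $V_\Gamma(A)$ is constant.

Now suppose that $\gamma<s$. Then $\gamma\ge\ln d$, and there are at most $2s/\gamma$ groups. Each $\ell_\Gamma$ takes at most $d+1$ values. So the vector $(\ell_\Gamma)$ takes at most
$$(d+1)^{2s/\gamma}\le e^{3s}\le e^{4sL}$$
values. This proves the claim in both cases.

Among the boxes with the chosen $(\ell_\Gamma)$, a fraction at least $\Delta^{-s}$ share the same residues $(b_a)$. Run Algorithm 1 with the resulting signature. By Proposition 2 and (14), the expected fraction of boxes that are concepts is at least the stated one. Some outcome attains at least the expectation. □

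**Theorem 2** *Let $d\ge3$ and $s_1,\dots,s_d\ge2$. Put $s=\max_is_i$ and $N=\prod_i(2^{s_i}-1)$, and let $L$ be given by (2). Then*
$$\frac N{\sqrt d}\,e^{-200sL}\ \le\ f(s_1,\dots,s_d)\ \le\ \frac N{\sqrt d}\cdot\frac{2s}{2^s-1}+d .$$

*Proof* The upper bound is Proposition 1. For the lower bound, apply Theorem 1 with $\mathcal F_i$ equal to the family of all nonempty subsets of $[s_i]$. Restrict the resulting relation to $[s_1]\times\dots\times[s_d]$. A concept contained in this product is still a concept of the restriction. □

Direct sums of contexts show that $f_d(s+s')\ge f_d(s)f_d(s')$ (Bazin et al. 2022, Sect. 4.2). By Fekete's lemma, the growth rate $c_d=\lim_{s\to\infty}f_d(s)^{1/s}$ exists.

**Corollary 1** *For every fixed $s\ge2$,*
$$f_d(s)=(2^s-1)^d\,d^{-1/2-o(1)}\qquad(d\to\infty).$$
*Moreover, for every $d\ge3$,*
$$2^d\exp\Big(-200\sqrt{\ln d\,\ln\lceil\ln d\rceil}\Big)\le c_d\le2^{d-1}.$$
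*In particular, $c_d=2^dd^{-o(1)}$ as $d\to\infty$.*

*Proof* For fixed $s$ we have $L\le\sqrt{\ln d\,\ln s}=o(\ln d)$, so the first statement follows from (1). For the second, take $s$th roots in (1) and let $s\to\infty$. □

### 5.2 Discussion of the results

**Comparison with earlier constructions.** The polyadic analogue of the powerset trilattice gives $c_d\ge d$. The counting context (3) gives $c_d=\Omega(2^d/\sqrt d)$. By Corollary 1, the latter still falls short of the optimum by a factor $d^{1/2-o(1)}$ in the base of the exponential. The elementary upper bound $c_d\le2^{d-1}$ is correct up to a subpolynomial factor.

**Frequent and interval patterns.** Minimal support constraints have the form $|A_i|\ge\tau_i$. For ordered dimensions, one may instead require every $A_i$ to be an interval. Theorem 1 covers both cases. For fixed $s$, a fraction $d^{-1/2-o(1)}$ of all admissible proper boxes can be concepts of one context. If the size of each component is prescribed, the fraction can be $d^{-o(1)}$.

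**Dimensions with two elements.** For $s=2$, Corollary 1 specializes to $3^dd^{-1/2-o(1)}$ for the largest number of prime implicants of a Boolean function of $d$ variables. This matches the exponent in the upper bound of Chandra and Markowsky (1978).

**Limitations.** We have not optimized the constant $200$, and our lower bound overtakes the counting contexts only for extremely large $d$. The argument proves that the contexts exist, but it does not give short descriptions of them.

## 6 Conclusion

For dimensions of any fixed size $s\ge2$, we determined the maximum number of $d$-adic concepts up to a factor $d^{o(1)}$. We determined the exponential growth rate in $s$ to the same accuracy. The main ingredient is Lemma 2, which lets one set of dimensions carry information about two counts at once.

Several questions remain open:

- Is the remaining subpolynomial loss necessary? In particular, does $c_d/2^d$ tend to zero?
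- Can the lower bound be attained by explicit relations with efficiently decidable membership?
- What is the exact triadic growth rate $c_3$?
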